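# ON THE INTERLEAVING OF TWO TRANSFORMATIONS OF PROBABILITY DISTRIBUTION AND THE EXISTENCE OF SUPERLINEAR ACCELERATION SCHEDULES FOR THE OPTIMUM GRADIENT METHOD ON GENERIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

## § 0. Introduction and summary.

Akaike [1] proved that the optimum gradient method (steepest descent with exact line search) settles into a zigzag between two directions. He used this to justify the acceleration step of Forsythe and Motzkin [7], [5], a line search along $x_k-x_{k-2}$ made after two gradient steps. In his experiments the step is inserted whenever the cosine between the gradients at $x_{k-2}$ and $x_k$ exceeds a threshold $\delta$. No rate of convergence was proved there for the accelerated process. We ask how much such steps can gain.

Say that a symmetric matrix has *distinct gaps* if the positive differences of its distinct eigenvalues are all different. This holds on an open dense set of full measure. Our results are the following.

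* For a positive definite system of any order with distinct gaps, and for every starting point, the acceleration steps can be placed so that $\|x_k-x^*\|^{1/k}\to0$. They need form only a vanishing proportion of all the steps. The same holds for every convex $C^2$ function whose Hessian at the minimum is positive definite with distinct gaps (Theorems 2 and 3).
* The threshold rule gains at most a constant factor in the worst case, however $\delta$ is tuned. For every $\delta$ and every condition number $\kappa$, there are a system of order four and a start for which its convergence factor is at least $\exp\{-28\kappa/(\kappa-1)^2\}$ (Theorem 4).

On a quadratic, two gradient steps followed by an acceleration step equal two conjugate gradient steps, as is known from the method of parallel tangents [12]. We are thus dealing with conjugate gradients restarted after one or two steps. For a *fixed* restart length, Forsythe [6] proved that convergence is no faster than linear unless the process terminates. His conjecture on the limiting directions has recently been settled [4]. The classical superlinear theorem for nonlinear conjugate gradients [3] uses cycles as long as the dimension. Varying the restart length has been found useful in experiments [2], and there are fast gradient methods which give up the exact line search, for example [8], [9], [11]. We know of no published result in which restart lengths bounded independently of the dimension give superlinear convergence.

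It is an old observation that a step whose reciprocal is near an eigenvalue almost removes the corresponding component of the error. We show that finitely many acceleration steps can tune the zigzag so that it repeats such a step indefinitely. This is a statement about probability distributions, proved in § 1. The rest follows in § 2 by induction on the number of eigenvalues.

Theorems 2 and 3 are asymptotic existence theorems. The placement depends on the problem, we do not estimate when fast convergence begins, and we do not know whether the condition on the gaps can be removed.

## § 1. Two transformations of probability distribution.

Let $\Lambda$ be a set of $n$ real numbers whose positive differences are all different. Put $a=\min\Lambda$ and $b=\max\Lambda$, call the other points *inner*, and write
$$y(\lambda)=(\lambda-a)(b-\lambda),\qquad h(\lambda)=2\log\frac{b-\lambda}{\lambda-a}.$$
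For inner points $c\ne d$ we have $a+b\ne c+d$ and $a+b\neq 2c$. Hence $y(c)\ne y(d)$ and $h(c)\ne0$.

For a distribution $P$ on $\Lambda$, let $m(P)$ and $v(P)$ be its mean and variance, and $\iota(P)$ the mass of the inner points. Let $\pi_1,\pi_2$ be its monic orthogonal polynomials of degrees 1 and 2, and put $H(P)=\sum P(\lambda)\pi_2(\lambda)^2$. When $P$ charges more than $s$ points, define
$$(T_sP)(\lambda)=\frac{P(\lambda)\pi_s(\lambda)^2}{\sum_\xi P(\xi)\pi_s(\xi)^2},\qquad s=1,2 .$$
These maps are smooth where defined, and $T_1$ is Akaike's transformation. A finite composition of them is called a *word*. A set $\mathcal K$ of distributions is *invariant* if it is closed and $T_1,T_2$ map it into itself wherever they are defined.

We use some standard facts on orthogonal polynomials [13]. The zeros of $\pi_s$ lie strictly between the extreme points of the support, so $T_s$ never removes these points. Heine's formula reads
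$$v(P)\,\pi_2(\lambda)=\sum_{\xi<\eta}P(\xi)P(\eta)(\xi-\eta)^2(\lambda-\xi)(\lambda-\eta).\tag{1}$$
The distributions $P,T_1P,T_2P$ are the spectral distributions of the first three coordinate vectors for the Jacobi matrix of $P$. If $q_1,q_2$ are its first off-diagonal entries, then $v=q_1^2$ and $H=q_1^2q_2^2$. With $\pi_2^*$ the quadratic belonging to $T_2P$, we have $\sum P\pi_2\pi_2^*=H$. These facts give the monotonicity relations of [1] and [6]:
$$v(T_1P)=v+\frac Hv,\qquad H(T_2P)=H+\frac1H\sum_\lambda P(\lambda)\big(\pi_2(\lambda)\pi_2^*(\lambda)-H\big)^2 .\tag{2}$$

If $P$ is near a distribution with support $\{\xi,\eta\}$, then $\pi_2$ differs from $(\lambda-\xi)(\lambda-\eta)$ by a quantity of the order of the remaining mass. Its small value at $\xi$ is found from orthogonality:
$$P(\xi)\pi_2(\xi)=-\sum_{\lambda\ne\xi,\eta}P(\lambda)\pi_2(\lambda)\frac{\lambda-\eta}{\xi-\eta}.\tag{3}$$

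Let $E(u)$, $u\in\mathbb R$, be the distribution on $\{a,b\}$ with $\log (P(b)/P(a))=u$. Denote its mean by $\mu(u)$ and its variance by $V(u)=y(\mu(u))$. Then $T_1E(u)=E(-u)$ and $\mu(u)+\mu(-u)=a+b$. Also $V(u)=y(\lambda)$ exactly when $\lambda=\mu(\pm u)$.

Theorems 1 and 2 of [1] state that *if $P$ charges $a$ and $b$, then $T_1^{2t}P$ converges to some $E(u)$*. We write $v_\infty(P)=V(u)$.

Since $(\lambda-\mu(u))(\lambda-\mu(-u))=V(u)-y(\lambda)$, smoothness gives
$$(T_1^2P)(\lambda)=P(\lambda)\Big(1-\frac{y(\lambda)}{v(P)}+O(\iota(P))\Big)^2,\qquad T_1^2P-P=O(\iota(P)),\tag{4}$$
uniformly when $v(P)$ is bounded away from zero. Below, $\asymp$ means that a ratio stays between two positive constants.

The first lemma is a strict form of Theorem 3 of [1]; compare the stability analysis in [10].

**LEMMA 1.** *Let $P_t=T_1^{2t}P\to E(u)$. Every inner point $\lambda$ charged by all the $P_t$ satisfies $y(\lambda)<2V(u)$, and the convergence is geometric. If such a point has $y(\lambda)\ne V(u)$, then $P_t(\lambda)\asymp e^{-s_\lambda t}$, where*
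$$s_\lambda=s_\lambda(u)=-2\log|1-y(\lambda)/V(u)| .$$

PROOF. Near $E(u)$ we have $H\ge\text{const}\cdot\iota$, so (2) gives $\sum\iota(P_t)<\infty$. Also $v(P_t)\le V(u)$. If $y(\lambda)\ge2V(u)$, then (4) gives $P_{t+1}(\lambda)\ge(1-O(\iota(P_t)))P_t(\lambda)$, which prevents $P_t(\lambda)\to0$. Hence all inner weights decay geometrically, and the other assertions follow from (4). ∎

**LEMMA 2.** *Let $\mathcal K$ be invariant, and let $P^j\in\mathcal K$ tend to $E(u)$. Then either $v_\infty(P^j)\to V(u)$, or $\mathcal K$ contains a distribution whose support consists of $a$, $b$ and a nonempty set of inner points with $y\ge2V(u)$.*

PROOF. Put $\iota_j=\sup_t\iota(T_1^{2t}P^j)$, and suppose first that $\iota_j\to0$. For small $\eta>0$ the interval $I=[V(u)+\eta,V(u)+2\eta]$ contains none of the numbers $y(\lambda)/2$. Let $j$ be large. While the increasing variance of $T_1^{2t}P^j$ lies in $I$, each inner weight either grows or decays at least geometrically, by (4). The sum of $\iota$ over this period is therefore $O(\iota_j)$, and so is the change of variance, including the steps of entry and exit. Thus the variance cannot cross $I$, and the first alternative holds.

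Otherwise $\iota_j>\sigma$ along a subsequence, for some $\sigma>0$ which we may take small. Let $Q^j$ be the first even iterate of $P^j$ with $\iota>\sigma$. By (4), the inner weights with $y<2V(u)$ have not increased up to that time, so they vanish in a limit point $Q$ of the $Q^j$. Moreover $\iota(Q)\asymp\sigma$ and $v(Q)\ge V(u)$, so $Q$ charges both $a$ and $b$. ∎

The count of support points in the next lemma is due to Forsythe [6].

**LEMMA 3.** *If $P$ charges $a$, $b$ and an inner point, then every limit point of $P_k=T_2^kP$ charges three or four points, among them $a$ and $b$.*

PROOF. By (2), a limit point $R$ has $H(T_2R)=H(R)>0$. So it charges at least three points, and its quartic $\pi_2\pi_2^*$ equals $H(R)$ at each of them. Hence there are at most four.

The zeros of this quartic lie between the extreme points of the support of $R$. Thus $\pi_2(a)\pi_2^*(a)\ge H(R)$, strictly if $R(a)=0$. Now $P_{k+2}(a)/P_k(a)\to(\pi_2(a)\pi_2^*(a)/H(R))^2$ along any subsequence on which $P_k\to R$. By compactness there is $\sigma>0$ such that, for large $k$, this ratio is at least $1/2$, and exceeds 1 whenever $P_k(a)<\sigma$. So $P_k(a)$ is bounded away from zero. The same applies to $b$. ∎

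Now fix two inner points $c,d$, in either order. Call $u$ *regular* if $V(u)\ne y(c),y(d)$. A sequence $Q_t$ with support $\{a,b,c,d\}$ has *type* $(u,\alpha,\beta)$, where $\alpha,\beta>0$, if it converges geometrically to $E(u)$ and
$$Q_t(c)\asymp e^{-\alpha t},\qquad Q_t(d)\asymp e^{-\beta t}.$$
For regular $u$, the *ray* of this type is $(\alpha,\beta)+\tau(s_c(u),s_d(u))$, $\tau\ge0$.

**LEMMA 4.** *Let $Q_t$ have type $(u,\alpha,\beta)$ with $u$ regular. The following statements hold, as do those obtained by interchanging $c$ and $d$.*

1. *$T_1Q_t$ has type $(-u,\alpha,\beta)$.*
2. *While the ray is in the open positive quadrant, $T_1^{2\lfloor\tau t\rfloor}Q_t$ has type $(u,\alpha+\tau s_c,\beta+\tau s_d)$. If the ray leaves the quadrant elsewhere than at the origin, suitable $T_1$-iterates of the $Q_t$ have a limit point with support $\{a,b,c\}$ or $\{a,b,d\}$.*
3. *If $\beta=2\alpha$, the limit points of $T_1T_2Q_t$ have support $\{a,b,d\}$.*
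4. *If $\beta>2\alpha$, then $T_2^2Q_t$ has type $(u,\alpha,\beta-2\alpha)$.*
5. *If $\alpha<\beta<2\alpha$, then $T_2^2Q_t\to E(u')$ with $u'=h(d)-u$. If $u'$ is regular, this sequence has type $(u',\alpha,2\alpha-\beta)$.*

PROOF. Statement 1 is immediate.

For 2 we use (4) inductively. As long as $\iota$ is exponentially small in $t$, the displacement in $O(t)$ double steps is exponentially small. Each double step then multiplies the two inner weights by $e^{-s_c}$ and $e^{-s_d}$ with exponentially small relative error. This in turn keeps $\iota$ exponentially small, and proves the first assertion.

Suppose that the ray reaches $(0,\beta^*)$, $\beta^*>0$, at $\tau^*$. Proceed to $\tau^*-\eta$, and continue until the weight of $c$ first exceeds a small fixed $\sigma$. This weight grows geometrically while the variance moves by only $O(\sigma)$, so $O(\eta)t$ double steps suffice. The weight of $d$ meanwhile grows by at most $e^{O(\eta)t}$, and it still tends to zero if $\eta$ is small. This proves 2.

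Now let $\beta>\alpha$, and write $Q=Q_t$ and $\gamma=Q(c)$. By (3), the weights of $T_2Q$ at $a,b,c,d$ are, with exponentially small relative errors,
$$\frac{\gamma(b-c)^2}{(b-a)^2Q(a)},\qquad\frac{\gamma(c-a)^2}{(b-a)^2Q(b)},\qquad1,\qquad\nu=\frac{Q(d)y(d)^2}{\gamma\, y(c)^2}\asymp e^{-(\beta-\alpha)t}.\tag{5}$$
If $\beta=2\alpha$, then $\nu\asymp\gamma$ and the mean of (5) is $c+O(\gamma)$. Before normalization, $T_1$ gives weights of order $\gamma$ to $a,b,d$ and weight $O(\gamma^2)$ to $c$. This proves 3.

For 4 and 5, substitute (5) in the sum (1). The leading pairs $(\xi,\eta)$ and the orders of their terms are these.

| point | $\beta>2\alpha$, so $\nu\ll\gamma$ | $\alpha<\beta<2\alpha$, so $\gamma\ll\nu$ |
|---|---|---|
| $a$ | $(b,c)$; order $\gamma$ | $(c,d)$; order $\nu$ |
| $b$ | $(a,c)$; order $\gamma$ | $(c,d)$; order $\nu$ |
| $c$ | $(a,b)$; order $\gamma^2$ | $(a,d),(b,d)$; order $\gamma\nu$ |
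| $d$ | $(a,c),(b,c)$; order $\gamma$ | $(a,c),(b,c)$; order $\gamma$ |

By the first two rows, the new ratio of the weights of $b$ and $a$ tends to $e^u$ in the first case and to $e^{-u}(b-d)^2/(d-a)^2=e^{u'}$ in the second.

The two leading terms at $d$ add up to a nonzero multiple of $\gamma(d-\mu(-u))$. In the second case those at $c$ add up to a nonzero multiple of $\gamma\nu(c-\mu(-u'))$. Regularity therefore excludes cancellation.

The unnormalized new weights have orders $(\gamma^3,\gamma^3,\gamma^4,\nu\gamma^2)$ and $(\gamma\nu^2,\gamma\nu^2,\gamma^2\nu^2,\nu\gamma^2)$ respectively. If $u'$ is not regular, the order at $c$ remains an upper bound. Normalization gives 4 and 5. ∎

**LEMMA 5.** *If an invariant set $\mathcal K$ contains a sequence of some type $(u,\alpha,\alpha)$, then it contains every distribution with support $\{a,b\}$.*

PROOF. Name the points so that $y(d)>y(c)$. Consider the finite limits $(u,w)$ of
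$$\big(\log (Q(b)/Q(a)),\ \log (Q(d)/Q(c))\big)$$
along sequences in $\mathcal K$ with support $\{a,b,c,d\}$. Let $\mathcal A$ be the set of limits for which the mass of $\{a,b\}$ tends to 1, and $\mathcal B$ the set for which the mass of $\{c,d\}$ tends to 1. By hypothesis $\mathcal A$ is not empty. Formulas (3) and (4), applied to the pair which carries the mass, give four rules.

(i) $T_2$ sends $(u,w)\in\mathcal A$ to $\big(-u-h(\bar c),\ w+2\log (y(d)/y(c))\big)\in\mathcal B$, where
$$\bar c=\frac{c\,y(c)+d\,y(d)e^w}{y(c)+y(d)e^w}.$$

(ii) $T_1^2$ sends $(u,w)\in\mathcal B$ to $(u+G(w),w)\in\mathcal B$, where
$$G(w)=2\log\frac{(b-c)(b-d)+v_w}{(c-a)(d-a)+v_w},\qquad v_w=\frac{(d-c)^2e^w}{(1+e^w)^2}.$$
Because $a+b\ne c+d$, both $G(w)$ and its limit $G_\infty=h(c)+h(d)$ are nonzero. The difference $G(w)-G_\infty$ is nonzero and has constant sign.

(iii) $T_2$ sends a sequence representing $(u,w)\in\mathcal B$ to one tending to $E(u+G_\infty)$. For large $|u|$, one term dominates in each sum (3), so the new sequence represents a point of $\mathcal A$.

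(iv) For large $|u|$, $T_1^2$ sends $(u,w)\in\mathcal A$ to $(u,w+s_c(u)-s_d(u))\in\mathcal A$, and $s_c(u)-s_d(u)>0$.

Let $\mathcal U$ be the closed set of finite limits of $u_j$, taken over sequences $(u_j,w_j)\in\mathcal B$ with $w_j\to+\infty$. By (ii), $\mathcal U+G_\infty\subset\mathcal U$. Applying (iii), then (iv) many times, then (i), we find
$$(u,w)\in\mathcal B,\ |u|\text{ large}\quad\Longrightarrow\quad-u-G_\infty-h(d)\in\mathcal U.\tag{6}$$
By (i), (ii) and (6), $\mathcal U$ is not empty.

Take $(u_j,w_j)\in\mathcal B$ with $u_j$ convergent and $w_j\to+\infty$. Apply (ii) $N$ times, then (6), and then add a positive multiple of $G_\infty$. For each integer $i$, and all $N$ beyond a bound independent of $j$, this gives
$$-u_j-h(d)+iG_\infty-N\big(G(w_j)-G_\infty\big)\in\mathcal U .$$
The numbers $G(w_j)-G_\infty$ tend to zero with constant sign. So we can choose first $i$, and then $N=N_j\to\infty$, to make the left side converge to any prescribed real number. Hence $\mathcal U=\mathbb R$, and (iii) finishes the proof. ∎

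**LEMMA 6.** *Let an invariant set $\mathcal K$ contain a distribution with support $\{a,b,c,d\}$, and suppose that every $u$ with $E(u)\in\mathcal K$ is regular. Then $\mathcal K$ contains a distribution with support $\{a,b,c\}$ or $\{a,b,d\}$.*

PROOF. Suppose not. The $T_1$-orbit of the given distribution then keeps its support, so by Lemma 1 some type occurs in $\mathcal K$. By Lemmas 4 and 5, no occurring type has $\beta/\alpha\in\{1/2,1,2\}$, and its ray can leave the quadrant only at the origin.

We claim that if a type occurs at $u$, then one with $1/2<\beta/\alpha<2$ occurs at $u$. By symmetry it is enough to treat $\beta>2\alpha$. Repeated use of Lemma 4(4) gives a type $(u,\alpha,\beta')$ with $\beta'<2\alpha$. The two rays have the same direction $(s_c,s_d)$, which is nonzero because $y(c)\ne y(d)$. They cannot both pass through the origin, so $s_c,s_d\ge0$. The first ray never meets the line $\beta=2\alpha$, so $s_d\ge2s_c$. The second ray therefore eventually has $\beta>\alpha$, and it keeps $\beta<2\alpha$. This proves the claim.

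By Lemma 4(1) and 4(5), we can now increase $|u|$ by at least $\min(|h(c)|,|h(d)|)>0$, as often as we please. Name the points so that $y(d)>y(c)$. For large $|u|$, both $s_c$ and $s_d$ are negative and $1<s_d/s_c<2$. Every type occurring there must then have $\beta/\alpha=s_d/s_c$. One more use of Lemma 4(1) and 4(5) produces a type with larger $|u|$ and $\beta<\alpha$, a contradiction. ∎

**LEMMA 7.** *Let $n\ge4$, and let $\mathcal K$ be an invariant set in which the distributions of full support are dense. Suppose that $R\in\mathcal K$, that all $R_k=T_1^kR$ have support $F=\{a,b,c\}$, and that the limits of their means do not belong to $\Lambda$. Then $\mathcal K$ contains every $E(u)$.*

PROOF. We shall bring in exactly one further point, with an adjustable weight, and then apply Lemma 5.

*The iteration of $T_2$ near $R_k$.* Write $m_k,v_k,H_k$ for the quantities belonging to $R_k$, and put $\omega(\lambda)=(\lambda-a)(\lambda-b)(\lambda-c)$. The $3\times3$ Jacobi matrix of $R_k$ has characteristic polynomial $\omega$. Its diagonal entries are $m_k$, $m_{k+1}$ and $p_k=a+b+c-m_k-m_{k+1}$, and $p_k\to c$. With $D_k=p_k-m_k$ we have
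$$m_{k+2}-m_k=\frac{H_kD_k}{v_kv_{k+1}},\qquad H_{k+1}=\frac{H_kD_k^2}{v_{k+1}},\qquad H_kD_k^2=-\omega(m_k)\omega(p_k).\tag{7}$$
The first two relations come from writing the matrix in the orthogonal basis $e_2,\ q_1e_1+q_2e_3,\ q_1e_3-q_2e_1$. The third comes from $\omega(m_k)=q_1^2D_k$ and $\omega(p_k)=-q_2^2D_k$.

On distributions with support $F$, the map $T_2$ reverses the Jacobi matrix. Thus $T_2^2$ is the identity there, and for $R_k$ we have $\pi_2\pi_2^*=H_k+(\lambda-m_{k+1})\omega(\lambda)$. For $Q$ near $R_k$, it follows that $T_2^2Q-Q$ is of the order of the mass outside $F$. The logarithm of the weight of $\lambda\notin F$ increases under $T_2^2$ by $g_k(\lambda)+O(|Q-R_k|)$, where
$$g_k(\lambda)=2\log\big|1+(\lambda-m_{k+1})\omega(\lambda)/H_k\big|=2\log(1/H_k)+O(1).$$
Since $H_k\to0$, we may confine ourselves to $k$ so large that $m_k\notin\Lambda$ and all $g_k(\lambda)>0$.

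Say that a nonempty $S\subset\Lambda\setminus F$ *occurs at $k$* if $R_k$ is the limit of some $Q^j\in\mathcal K$ with support $F\cup S$. It then occurs at $k+1$ too. The set $\Lambda\setminus F$ occurs by hypothesis. Choose a set $S$ of least size among those which occur at some $k$.

Apply $T_2^2$ to $Q^j$ until the mass of $S$ first exceeds a small $\sigma$. This mass grows geometrically, so the total displacement is $O(\sigma)$. Any limit point $Q_\sigma\in\mathcal K$ of the results, as $j\to\infty$, satisfies
$$Q_\sigma(S)\asymp\sigma,\qquad Q_\sigma-R_k=O(\sigma).\tag{8}$$
By minimality of $S$, all such $Q_\sigma$ charge every point of $S$ when $\sigma$ is small.

*The set $S$ has one element.* Suppose that it contains $\lambda\ne\lambda'$. Both weights reach a size bounded away from zero after the same number of applications of $T_2^2$. Letting $j\to\infty$ and then $\sigma\to0$, we get
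$$\lim_j\frac{\log Q^j(\lambda)}{\log Q^j(\lambda')}=\frac{g_k(\lambda)}{g_k(\lambda')}.$$
The left side is unchanged when $Q^j$ is replaced by $T_1Q^j\to R_{k+1}$. So the right side is independent of large $k$, and equals its limit 1. Hence
$$H_k+(\lambda-m_{k+1})\omega(\lambda)=\pm\big(H_k+(\lambda'-m_{k+1})\omega(\lambda')\big).$$

The plus sign allows at most one value of $m_{k+1}$. By (7), the even and the odd $m_k$ are each eventually strictly monotone, so this sign occurs only finitely often. Thus $H_k$ is eventually an affine function of $m_{k+1}$. As $0<H_k\to0$, the two limiting means coincide, and so equal $(a+b)/2$.

Change the variable so that $a=-1$ and $b=1$. Then $m_k\to0$, the ratio $H_k/m_{k+1}$ is eventually a nonzero constant, and $z=c^2\in(0,1)$. Put $\rho_k=m_{k+1}/m_k$. By (7),
$$\rho_{k+1}=\frac{D_k^2}{v_{k+1}},\qquad D_k=c-2m_k-m_{k+1},\qquad v_{k+1}=1+m_km_{k+1}+(m_k+m_{k+1})p_k .$$
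The last equality compares the linear coefficients of the characteristic polynomial. We obtain first $\rho_k\to z$, then $\rho_k=z+O(m_k)$, and then
$$\rho_k=z-(4+3z+z^2)\,m_k/c+O(m_k^2).$$
The third relation in (7) now gives
$$\frac{H_k}{m_{k+1}}=-\frac{(1-m_k^2)(c-m_k)(1-p_k^2)(1+1/\rho_k)}{D_k^2}=-\frac{1-z^2}{cz}\Big(1+K\frac{m_k}c+O(m_k^2)\Big),$$
where
$$K=3+2z+\frac{2z(1+z)}{1-z}+\frac{4+3z+z^2}{z(1+z)}>0 .$$
This ratio is not eventually constant, since $0\ne m_k\to0$. The contradiction shows that $S=\{d\}$ for some $d$.

*Conclusion.* Fix $k$ in (8), and let $R_{k+2t}\to E(u)$. By hypothesis $u$ is regular. Take $\sigma=e^{-Mt}$ with $M$ large. The map $T_1$ is Lipschitz on the invariant set $\{v\ge v_k/2\}$. So for $2t$ steps the orbit of $Q_\sigma$ stays within $O(e^{-t})$ of that of $R_k$.

By Lemma 1, $T_1^{2t}Q_\sigma$ therefore has type $(u,s_c,M+s_d)$, with $s_c>0$. Choose $M$ so that $M+s_d$ is an odd multiple of $s_c$. Repeated use of Lemma 4(4) gives the type $(u,s_c,s_c)$, and Lemma 5 applies. ∎

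**THEOREM 1.** *Let $\Lambda$ have $n\ge4$ points, with all positive differences different, and let $P$ have full support. For every $\eta>0$ there are a word $W$ and a point $\lambda\in\Lambda$ such that*
$$\limsup_{k\to\infty}\,\big((T_1^kWP)(\lambda)\big)^{1/k}<\eta .$$

PROOF. We may assume that every $WP$ has full support, since otherwise there is nothing to prove. The closure $\mathcal K$ of the set of all $WP$ is invariant.

Call an inner point $\lambda$ *attained* if it is the mean of some $E(u)\in\mathcal K$. Let $y_0$ be the largest value of $y$ at an attained point, with $y_0=0$ if there is none. Call $Q\in\mathcal K$ *high* if its support consists of $a$, $b$ and a nonempty set of inner points with $y\ge2y_0$. These inner points have $y>y_0$, so they are not attained. We show that no high distribution exists.

If one existed, Lemmas 3 and 6 would give a high $R$ with support $\{a,b,c\}$. The $T_1$-orbit of $R$ cannot lose $c$. For that would require an iterate with mean $c$, whose image is the distribution on $\{a,b\}$ with mean $a+b-c$, and one more step would show $c$ to be attained.

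Lemma 1 now gives $v_\infty(R)>y(c)/2\ge y_0$. By the definition of $y_0$, the limiting means of the orbit are not in $\Lambda$. By Lemma 7 every inner point is then attained. This includes $c$, a contradiction.

In particular $P$ is not high, so $y_0>0$. Choose $E(u)\in\mathcal K$ and $\lambda\in\Lambda$ with $V(u)=y(\lambda)=y_0$, and words with $W_jP\to E(u)$. The second alternative of Lemma 2 is excluded, so $v_\infty(W_jP)\to y(\lambda)$. By (4), the upper limit in the statement, for $W=W_j$, is at most $|1-y(\lambda)/v_\infty(W_jP)|$. This tends to zero. ∎

## § 2. Application to the accelerated optimum gradient method.

Let $A$ be symmetric and positive definite, with set of eigenvalues $\Lambda$ and condition number $\kappa=b/a$. It plays the part of the matrix $A'PA$ in [1]. For an error $\varepsilon=x-x^*$, write $\|\varepsilon\|_A^2=(\varepsilon,A\varepsilon)$ and $\zeta=A\varepsilon$.

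Let $\Phi_1\varepsilon$ be the error after one gradient step. Let $\Phi_2\varepsilon$ be the error after two gradient steps and an acceleration step. These maps are homogeneous and do not increase $\|\cdot\|_A$. They are continuous, because for $\varepsilon\ne0$ the directions $A\varepsilon$ and $\Phi_1^2\varepsilon-\varepsilon$ are nonzero.

In the plane of the two gradient steps, the restricted gradients at the first and last points are parallel. The line through these points therefore contains the minimum over the plane. So $\Phi_s\varepsilon$ minimizes the norm on $\varepsilon+\operatorname{span}(\zeta,\dots,A^{s-1}\zeta)$.

Let $\Pi_\lambda$ be the spectral projections, and put $P(\lambda)=\|\Pi_\lambda\zeta\|^2/\|\zeta\|^2$. If $P$ charges at most $s$ points, then $\Phi_s\varepsilon=0$. Otherwise
$$\Phi_s\varepsilon=\pi_s(A)\varepsilon/\pi_s(0),$$
and the new distribution is $T_sP$. In particular, no eigencomponent is multiplied by more than $\kappa^2$, and
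$$\|A\Phi_2\varepsilon\|\le a^{-2}H(P)^{1/2}\|A\varepsilon\|.\tag{9}$$
Words are now formed from $\Phi_1$ and $\Phi_2$, and $|W|$ denotes the number of letters.

**THEOREM 2.** *If the positive definite matrix $A$ has distinct gaps, then*
$$\lim_{N\to\infty}\Big(\max_{\|\varepsilon\|_A=1}\ \min_{|W|=N}\|W\varepsilon\|_A\Big)^{1/N}=0 .$$

PROOF. It suffices to find, for each $\rho\in(0,1)$ and each $\varepsilon$ with $\|\varepsilon\|_A=1$, a nonempty word with
$$\|W\varepsilon\|_A<\rho^{|W|}.\tag{10}$$
Indeed, by compactness finitely many words then serve for all $\varepsilon$. If their lengths are at most $L$, concatenation bounds the maximum in the statement by $\rho^{N-L}$.

We use induction on the number $n$ of distinct eigenvalues. For $n\le2$ we have $\Phi_2=0$. If some $W\varepsilon$ lacks an eigencomponent, the induction hypothesis on the remaining eigenspaces gives (10). So assume that this never happens.

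For $n=3$, gradient steps make $H$ as small as we please, and $T_2$ preserves $H$. Sufficiently many applications of $\Phi_2$ then give (10), by (9).

Let $n\ge4$. By the induction hypothesis, continuity and compactness, there are $L$ and $\sigma>0$ with this property: if $\|\Pi_\lambda e\|_A\le\sigma\|e\|_A$ for some $\lambda$, then a word of length $L$ multiplies $\|e\|_A$ by at most $\rho^{3L}$. By Theorem 1 there are $W$ and $\lambda$ such that, for all large $k$,
$$\|\Pi_\lambda\Phi_1^kW\varepsilon\|_A\le\sigma(\rho^3/\kappa^2)^k .$$
Take such a $k>|W|$ divisible by $L$. Starting from $\Phi_1^kW\varepsilon$, apply the words of length $L$ just described for as long as the current vector $e$ satisfies $\|\Pi_\lambda e\|_A\le\sigma\|e\|_A$, but at most $k/L$ times.

If all $k/L$ words are applied, then $\|e\|_A\le\rho^{3k}$. If we stop earlier, then
$$\|e\|_A<\sigma^{-1}\|\Pi_\lambda e\|_A\le\kappa^{2k}(\rho^3/\kappa^2)^k=\rho^{3k}.$$
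In both cases fewer than $3k$ letters have been used, and (10) follows. ∎

*Note.* It follows that one definite rule converges superlinearly for all these matrices: at the $N$-th stage, use the best of the $2^N$ words of length $N$. The choice depends only on the distribution $P$. We do not claim that this search is efficient.

**THEOREM 3.** *Let $f$ be a convex $C^2$ function on a Euclidean space, with a minimum $x^*$ at which the Hessian $A$ is positive definite and has distinct gaps. For every starting point there is a sequence of gradient steps and acceleration steps, all with exact line search, which either reaches $x^*$ or satisfies*
$$\lim_{k\to\infty}\|x_k-x^*\|^{1/k}=0 .$$
*Here $k$ counts all the line searches. Each acceleration step follows two gradient steps, and the proportion of acceleration steps tends to zero.*

PROOF. The sublevel sets of $f$ are compact and shrink to $x^*$. An exact gradient step lowers $f$ by at least a constant times the squared norm of the gradient, so gradient steps alone converge to $x^*$. Put $e(x)=(f(x)-f(x^*))^{1/2}$. This is comparable with $\|x-x^*\|$ near $x^*$, and no step increases it.

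As $r\to0$, the functions $r^{-2}(f(x^*+r\varepsilon)-f(x^*))$ converge in $C^2$ on bounded sets to $\frac12\|\varepsilon\|_A^2$. Their maps corresponding to $\Phi_1,\Phi_2$ converge to $\Phi_1,\Phi_2$, uniformly on bounded sets. To see this, let $r_j\to0$ and $\varepsilon_j\to\varepsilon$. If $\varepsilon=0$, the descent property shows that the images tend to zero. If $\varepsilon\ne0$, the gradient line converges, and so does the minimum on it. This settles $\Phi_1$, and hence $\Phi_1^2$. The acceleration line and its minimum then converge too, since $\Phi_1^2\varepsilon\ne\varepsilon$.

By Theorem 2, for each $i\ge1$ there are thus a length $L_i$ and a sublevel neighbourhood $U_i$ of $x^*$ such that, from every point of $U_i$, some word of length $L_i$ multiplies $e$ by at most $\exp(-i^2L_i)$. Follow this word by $iL_i$ gradient steps, and call the result a block of order $i$. It has at most $4iL_i$ line searches, of which a proportion at most $1/i$ are acceleration steps. It lowers $\log e$ by an average of at least $i/4$ per line search.

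Make gradient steps until the iterate is in $U_1$. Then, for $i=1,2,\dots$, repeat blocks of order $i$ until the iterate is in $U_{i+1}$ and at least $4(i+1)^2L_{i+1}$ steps have been made in all. The order tends to infinity, and an unfinished block is a vanishing fraction of the steps already made. Both assertions follow. ∎

*The rate of convergence under the threshold rule.*

We finally consider the rule used in [1]. After two consecutive gradient steps, an acceleration step is made if and only if the cosine between $\zeta_{k-2}$ and $\zeta_k$ exceeds $\delta$. After an acceleration step, two new gradient steps precede the next test.

**THEOREM 4.** *For every $\delta\in(0,1)$ and $\kappa>1$, there are a positive definite matrix of order four with condition number $\kappa$, and a starting point, for which this rule gives*
$$\liminf_{k\to\infty}\|x_k-x^*\|^{1/k}\ge\exp\{-28\kappa/(\kappa-1)^2\}.$$

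PROOF. If $P$ is the distribution of $\zeta_{k-2}$, the cosine equals $(v(P)/v(T_1P))^{1/2}$. By (2), the rule therefore applies $T_2$ when $H/v^2<\tau=\delta^{-2}-1$, and $T_1$ otherwise.

Put $r=(\kappa-1)/(\kappa+1)$, and define $\theta>0$ by $\sinh\theta=2\sqrt\tau$. Take the eigenvalues $1\pm r$ and $1\pm re^{-\theta}$. Let $P_\xi$ be the distribution symmetric about 1 for which the ratio of the inner to the outer mass is $e^{-2\theta\xi}$. Then $\pi_1=\lambda-1$ and $\pi_2=(\lambda-1)^2-v$, so
$$T_1P_\xi=P_{\xi+1},\qquad T_2P_\xi=P_{-\xi},\qquad\frac H{v^2}=\frac{\sinh^2\theta}{\cosh^2(\theta(\xi+1))}.$$
The test is passed exactly when $\theta|\xi+1|>\chi=\log(2+\sqrt3)$.

Let $t\ge0$ be the least integer with $\theta(t/2+1)>\chi$, and start from $P_{-t/2}$. Since $\theta t/2\le\chi$, the test fails at $\xi=-t/2,\dots,t/2-1$. It is passed at $\xi=t/2$. So the distributions are periodic, with $t+3$ line searches in a period.

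Put $q=r^{-2}-1=4\kappa/(\kappa-1)^2$. Each $\Phi_1$ multiplies the component at $1-r$ by $r\ge e^{-q/2}$. The map $\Phi_2$, applied at $\xi=t/2$, multiplies it by
$$\frac{r^2-v}{1-v}=\frac1{1+qB}\ge e^{-qB},\qquad B=\frac{1+e^{\theta t}}{1-e^{-2\theta}}.$$
We have $e^{\theta t}\le e^{2\chi}<14$ and $1/(2\theta)<(t+2)/(4\chi)<(t+2)/5$. Therefore
$$B\le15\Big(1+\frac1{2\theta}\Big)\le3t+21 .$$
In one period the component is multiplied by at least $\exp\{-q(t/2+3t+21)\}\ge\exp\{-7q(t+3)\}$. Since $\|\varepsilon_k\|_A$ is monotone, the theorem follows. ∎

*Note.* This matrix has equal gaps, but the slowness is due to the rule. For the same matrix and start, $H(P_\xi)$ is even in $\xi$ and tends to zero as $\xi\to\infty$. By (9), a longer wait followed by repeated use of $\Phi_2$ gives an arbitrarily small convergence factor.

## REFERENCES

[1] Akaike, H. "On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method," *Ann. Inst. Statist. Math.*, 11, 1–16 (1959).

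[2] Baker, A. H., Jessup, E. R. and Kolev, Tz. V. "A simple strategy for varying the restart parameter in GMRES(m)," *J. Comput. Appl. Math.*, 230, 751–761 (2009).

[3] Cohen, A. I. "Rate of convergence of several conjugate gradient algorithms," *SIAM J. Numer. Anal.*, 9, 248–259 (1972).

[4] Colbrook, M. J., Stepaniants, G. and Townsend, A. "A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics," arXiv:2609.04659 (2026); for restart length two, arXiv:2608.02852 (2026).

[5] Forsythe, A. I. and Forsythe, G. E. "Punched-card experiments with accelerated gradient methods for linear equations," *N.B.S. Applied Mathematics Series*, 39, 55–69 (1954).

[6] Forsythe, G. E. "On the asymptotic directions of the s-dimensional optimum gradient method," *Numer. Math.*, 11, 57–76 (1968).

[7] Forsythe, G. E. and Motzkin, T. S. "Acceleration of the optimum gradient method," *Bull. Amer. Math. Soc.*, 57, 304–305 (1951) (Abstract).

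[8] Gonzaga, C. C. and Schneider, R. M. "On the steepest descent algorithm for quadratic functions," *Comput. Optim. Appl.*, 63, 523–542 (2016).

[9] Gu, R. "Doubly exponential convergence of the cyclic steepest descent method for strictly convex quadratics in arbitrary dimensions," arXiv:2609.25800 (2026).

[10] Pronzato, L., Wynn, H. P. and Zhigljavsky, A. A. "Asymptotic behaviour of a family of gradient algorithms in $\mathbb R^d$ and Hilbert spaces," *Math. Program.*, 107, 409–438 (2006).

[11] Raydan, M. and Svaiter, B. F. "Relaxed steepest descent and Cauchy–Barzilai–Borwein method," *Comput. Optim. Appl.*, 21, 155–167 (2002).

[12] Shah, B. V., Buehler, R. J. and Kempthorne, O. "Some algorithms for minimizing a function of several variables," *J. Soc. Indust. Appl. Math.*, 12, 74–92 (1964).

[13] Szegő, G. *Orthogonal Polynomials*, 4th ed., American Mathematical Society, Providence (1975).
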